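# On the Number of Criteria in Vector Optimization Problems with Epi-Lower Semicontinuous Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector optimization problems on a compact metric space with $m$ coordinatewise ordered criteria, assuming that the objective mapping is bounded below and epi-lower semicontinuous. For continuous objectives, a compact set of solutions that arise as unique minimizers in the Pascoletti–Serafini scalarization has covering dimension at most $m-1$. We show that without continuity the correct order is $m^2$. The dimension of such a set never exceeds $m(m-1)/2$, while every $n$-dimensional compact metric space carries at most $\sqrt{12(n+1)}+6$ bounded lower semicontinuous criteria for which each of its points is a unique minimizer. As an application, the efficient sets of these problems on $[0,1]^n$ are exactly the non-empty $F_{\sigma\delta}$ sets, and the number of criteria needed to obtain all of them has order $\sqrt n$.

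**Keywords:** vector optimization; epi-lower semicontinuity; Pascoletti–Serafini scalarization; efficient set; covering dimension

**AMS Subject Classification:** 90C29; 54F45; 54H05

## 1. Introduction

The purpose of this paper is to determine how large a set of solutions can be recovered by scalarization when the objective mapping is only semicontinuous. We minimize $f:X\to\mathbb R^m$ on a compact metric space $X$ with respect to the cone $\Lambda=\mathbb R^m_+$. For a fixed $\zeta\in\operatorname{int}\Lambda$, the Pascoletti–Serafini problems [2] are

$$\text{Minimize }\gamma\ \text{ subject to }\ (x,\gamma)\in X\times\mathbb R,\quad f(x)\le\eta+\gamma\zeta .\tag{1}$$

Kogut and Manzo [1] extended this method to epi-lower semicontinuous mappings that are locally bounded below. They state that the efficient set is non-empty [1, Theorem 4.5] and that a unique minimizer of (1) solves the vector problem [1, Theorem 5.7(iii)]. Their quadratic regularization relies on the second statement. We ask how far these two conclusions can be strengthened.

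The parameter $\eta$ may be confined to a hyperplane (see [3]), so one expects the unique minimizers to fill a set of dimension at most $m-1$. This is the familiar picture for smooth problems [4, 5], and the bound persists for continuous ones. We show that it fails in the class of [1]. A cube of dimension about $m^2/12$ can consist entirely of unique minimizers (Theorem 5.3). On the other hand, no compact set of dimension greater than $m(m-1)/2$ can do so (Corollary 3.3).

We then describe the possible efficient sets. On a finite-dimensional $X$ they are exactly the non-empty $F_{\sigma\delta}$ sets, so non-emptiness can be supplemented only by this Borel class. On $[0,1]^n$, the number of criteria needed to obtain all of them lies between $\sqrt n$ and $\sqrt{12(n+1)}+9$ (Theorems 6.1 and 6.2). In both problems we find the order of growth but not the best constant.

In the language of [6], we represent the equality relation on $X$ by few semicontinuous utilities. The closest topological result known to us is Deák's characterization [7] of subspaces of $\mathbb R^{m-1}$ by subbases made of $m$ chains of open sets. Our chains $\{f_i>t\}$ separate ordered pairs of points but need not form a subbase. Two ingredients of the construction are borrowed. Families of functions most of which are constant near any given point come from the work of Kolmogorov and Ostrand on superpositions [8]. Mapping the complement of a set of high codimension onto a cone over a low-dimensional complex is a device from the study of Urysohn width (see [9]).

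## 2. Notation and Preliminaries

Throughout, $X$ is a non-empty compact metric space, for instance a weakly compact subset of a separable Banach space with its weak topology. Vectors are compared coordinatewise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1=(1,\dots,1)$. A mapping is l.s.c. if all its coordinates are lower semicontinuous. We put $\operatorname{dist}(\cdot,\emptyset)=+\infty$.

**Definition 2.1:** The class $\mathcal E_m(X)$ consists of the mappings $f:X\to\mathbb R^m$ that are bounded below and have closed sublevel sets $S(y)=\{x:f(x)\le y\}$, $y\in\mathbb R^m$.

Closedness of these sets is equivalent to closedness of the epigraph. Hence, by [1, Theorems 3.3 and 3.5], $\mathcal E_m(X)$ is the class of locally bounded below epi-l.s.c. mappings. It contains all l.s.c. mappings.

Every $f\in\mathcal E_m(X)$ is bounded and l.s.c. on each $S(y)$, and $f(X)+\Lambda$ is closed. The $(\Lambda,\tau)$-efficient solutions of [1] are therefore the points of

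$$\operatorname{Eff}(f)=\{x:\ f(x')\le f(x)\Rightarrow f(x')=f(x)\}.$$

This set is non-empty, as one sees by minimizing $\sum_i f_i$ over a non-empty $S(y)$.

**Definition 2.2:** A point $x$ is *strictly efficient* if $S(f(x))=\{x\}$. A mapping is *separating* if $f(x')\le f(x)$ implies $x'=x$ throughout its domain.

**Remark 1:** A point $x$ is strictly efficient exactly when some $(x,\gamma)$ is the unique minimizer of (1) for some $\eta$. Indeed, if $(x,\gamma)$ is a minimizer and $f(x')\le f(x)$, then $(x',\gamma)$ is also a minimizer. For the converse take $\eta=f(x)$.

If $f$ is continuous, then $f$ followed by projection along $\mathbf 1$ embeds every compact set of strictly efficient points in $\mathbb R^{m-1}$.

We use the following facts about the covering dimension of separable metric spaces [10].

- **(D1)** A countable union of closed sets of dimension at most $d$ has dimension at most $d$.
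- **(D2)** A space of dimension less than $d$ is a union of $d$ sets of dimension at most $0$. If $\dim A\le0$ and $\{U_\alpha\}$ is a countable open cover of the ambient space, then $A$ is covered by pairwise disjoint open sets $V_\alpha\subset U_\alpha$.
- **(D3)** A compact space of dimension at least $d\ge1$ contains a compact set $Z$, with more than one point, that is not disconnected by any closed subset of dimension at most $d-2$. Every non-empty open subset of such a $Z$ has dimension at least $d$.

Statement (D3) is the Cantor manifold theorem. Its infinite-dimensional case follows from [11].

## 3. A Lower Bound for the Number of Criteria

We begin with a semicontinuous version of Hurewicz's theorem on fibres.

**Lemma 3.1:** *Let $Z$ be compact with $\dim Z\ge d\ge a\ge1$, and let $g:Z\to\mathbb R^a$ be bounded and l.s.c. Let $W\supset g(Z)$ be a closed set with $W-\mathbb R^a_+=W$. Then $\dim\{g\le y\}\ge d-a+1$ for some $y\in W$.*

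**Proof:** We use induction on $a$. For $a=1$ take $y=\sup g$.

For $a>1$, assume that $Z$ is as in (D3), and put $g'=(g_1,\dots,g_{a-1})$ and $q^*=\sup g_a$. Lower semicontinuity and the properties of $W$ give

$$x\in\operatorname{cl}\{g_a>q\}\ \Longrightarrow\ (g'(x),q)\in W.$$

If the open set $\{g_a>q\}$ is not dense for some $q<q^*$, let $B$ be its boundary. Then $B$ disconnects $Z$, so $\dim B\ge d-1$. Otherwise put $B=Z$ and $q=q^*$.

In both cases $g_a\le q$ and $(g',q)\in W$ on $B$. Apply the induction hypothesis to $B$, $g'$ and $\{y':(y',q)\in W\}$. $\square$

**Theorem 3.2:** *Let $f\in\mathcal E_m(X)$, let $Z_0\subset X$ be compact with $\dim Z_0\ge n$, and let $d_0=n-m(m-1)/2\ge1$. Suppose that $Z_0\setminus\operatorname{Eff}(f)$ lies in an $F_\sigma$ set $N$ with $\dim N<d_0$. Then $f$ is constant on a compact subset of $Z_0\cap\operatorname{Eff}(f)$ of dimension at least $d_0$.*

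**Proof:** By (D1) we may intersect $Z_0$ with some $S(k\mathbf 1)$, and so assume that $f$ is bounded and l.s.c. on $Z_0$.

A *system of length $j$* consists of a compact set $Z\subset Z_0$, disjoint non-empty sets $A_1,\dots,A_j\subset\{1,\dots,m\}$, and numbers $c_i$ for $i\in A=\bigcup_l A_l$, such that

$$\dim Z\ge d:=n-\sum_{l=1}^j(m-l),\qquad \max_{i\in A_l}\,(f_i(x)-c_i)=0\quad(x\in Z,\ l\le j).$$

A system of length $0$ exists, and always $j\le m$ and $d\ge d_0$. Among the systems of greatest length choose one with $|A|$ least. We may take $Z$ as in (D3).

For $i\in A$, the set $Z\cap\{f_i<c_i\}$ has dimension less than $d$. Otherwise, by (D1), it would contain a compact set of dimension at least $d$, and on that set we could delete $i$ from its $A_l$. Hence, by (D1) and (D3), the set

$$D=\{x\in Z\setminus N:\ f_i(x)=c_i\text{ for all }i\in A\}$$

is dense in $Z$. Its points are efficient.

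Suppose that $J=\{1,\dots,m\}\setminus A$ is non-empty. Let $W$ be the set of $y\in\mathbb R^J$ for which no $x'\in Z$ satisfies $f_i(x')<y_i$ for all $i\in J$. It is closed and $W-\mathbb R^J_+=W$.

For $x'\in Z$, the set $\{x\in Z:f_i(x)>f_i(x')\ \forall i\in J\}$ is open in $Z$. It misses $D$, because $x'$ would dominate any point of $D$ in it. So it is empty, and $f_J(Z)\subset W$.

Since $|J|\le m-j$, Lemma 3.1 gives $y\in W$ with

$$\dim\,(Z\cap\{f_J\le y\})\ge d-(m-j-1).$$

Taking $A_{j+1}=J$ and $c_J=y$, we obtain a longer system, a contradiction.

Thus $J=\emptyset$. Now $f\le c$ on $Z$, and $c$ is the value of $f$ at an efficient point. Hence $f\equiv c$ on $Z$. $\square$

Taking $N=\emptyset$ gives the following bound.

**Corollary 3.3:** *If $f\in\mathcal E_m(X)$, then every compact set of strictly efficient points has dimension at most $m(m-1)/2$.*

Compactness cannot be omitted. The next example adapts a classical construction of totally disconnected sets of high dimension (see [12]).

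**Example 3.4** Let $C\subset(0,1)$ be a Cantor set. Let $t\mapsto Z_t$ map $C$ continuously onto the compact space of continua in $[0,1]^{n+1}$ that join the faces $x_1=0$ and $x_1=1$. Put $X=\{x:x_1\in C,\ x\in Z_{x_1}\}$.

For a continuous surjection $\pi:C\to X$, the function $g(x)=\min\pi^{-1}(x)$ is l.s.c. and injective. So $f=(x_1,-x_1,g)$ has a strictly efficient point in every slice $x_1=t\in C$. The set of these points meets every $Z_t$. It has dimension at least $n$, because by Mazurkiewicz's theorem [10] the complement of a set of smaller dimension in the open cube is continuumwise connected.

## 4. Charts and Their Properties

We now prepare the construction of separating mappings. Fix integers $M>r\ge1$ and put $H=\mathbb R^{2r+1}$. Our mappings have the form $f=(w,g)$, where $w$ has $2r+2$ coordinates and $g$ has $M$.

The idea is to let $w$ jump downwards on closed sets of codimension $r$, where the same coordinates can then be used again. The coordinates of $g$ prevent the points of such a set from dominating their neighbours. Each loss of $r$ dimensions costs only one coordinate of $g$.

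A *sheet* is a Lipschitz mapping $e:H\to\mathbb R^{2r+2}$ such that, for some $c\in(0,1]$,

$$\max_i\,(e_i(h')-e_i(h))\ge c\|h'-h\|\qquad(h,h'\in H).\tag{2}$$

An example is $e(h)=(h,-\sum_i h_i)$. A continuous mapping is *proper* if preimages of compact sets are compact.

**Definition 4.1:** A *chart with $k$ guards* on a set $O\subset X$ consists of:

- an open set $\Omega\subset H$ and a proper mapping $\varphi:O\to\Omega$ whose image lies in countably many affine $r$-planes;
- a sheet $e$, a continuous *ceiling* $v:\Omega\to\mathbb R^M$ and a continuous *tolerance* $\varepsilon:\Omega\to(0,\infty)$;
- open covers $\{G_{l,i}\}_{i=1}^M$ of $\Omega$, $1\le l\le k$, called *guards*, such that $v_i$ is locally constant on $G_{l,i}$.

An l.s.c. mapping $f=(w,g)$ on $O$ is *admissible* if, for every $x\in O$ and $p=\varphi(x)$,

- **(A1)** $\|f(x)-(e(p),v(p))\|\le\varepsilon(p)$ and $g(x)\le v(p)$;
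- **(A2)** for each $l$ there is an $i$ with $p\in G_{l,i}$ and $g_i(x)=v_i(p)$.

The *reference mapping* $(e,v)\circ\varphi$ is admissible. Uniform limits of admissible mappings are admissible, since (A2) offers only finitely many choices of $i$.

**Lemma 4.2:** *Given a chart on $O$ with $k<M-r$ guards, there is another such chart with the following properties.*

*(a) Its admissible mappings are admissible for the given chart.*

*(b) Its set $\Omega$ has a further open cover $\{G_{0,i}\}_{i=1}^M$ such that $v_i$ is locally constant on $G_{0,i}$, and $G_{0,i}\cap G_{l,i}=\emptyset$ for $1\le l\le k$.*

**Proof:** Choose $k+M$ locally finite covers of $\Omega$, each a sequence of open boxes with closures in $\Omega$. In the cover assigned to the guard $l$, each box has a colour $i$ such that its closure lies in $G_{l,i}$. In the cover assigned to the coordinate $i$, we require $|v_i(h)-v_i(h')|\le\varepsilon(h)/2$ for $h,h'$ in one box.

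We can arrange that each point of $\varphi(O)$ lies on the boundaries of at most $r$ boxes in total. To do so, move the facets slightly inwards, one after another, keeping a fixed closed shrinking of each cover inside its boxes. Choose each new facet hyperplane so that it contains no non-empty intersection of one of the given $r$-planes with finitely many (possibly no) earlier hyperplanes. This excludes only countably many positions. Each successive hyperplane through a given point of an $r$-plane then lowers the dimension of the intersection.

In the cover assigned to $l$, give each point the colour of the first box containing it. Let $C_{l,i}\subset G_{l,i}$ be the closure in $\Omega$ of the set of points of colour $i$. If $h$ lies on the boundaries of $b$ boxes of this cover, then it lies in at most $b+1$ of the sets $C_{l,i}$. Indeed, the first box containing a nearby point is one of these $b$ boxes or the first box containing $h$.

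In the cover assigned to $i$, let $B_i$ be the union of the boundaries, and let $s_i(h)$ be the infimum of $v_i$ over the first box containing $h$. Then $v_i-\varepsilon/2\le s_i\le v_i$, and $s_i$ is locally constant off $B_i$.

Put $R_i=B_i\cup\bigcup_lC_{l,i}$. A point of $\varphi(O)$ lies in at most $k+r<M$ of these closed sets. So we may replace $\Omega$ by $\Omega\setminus\bigcap_iR_i$ and restrict all data to it.

Choose continuous $\beta_i:\Omega\to[0,1]$ with $\operatorname{supp}\beta_i\cap R_i=\emptyset$ such that the sets $G_{0,i}=\operatorname{int}\{\beta_i=1\}$ cover $\Omega$. Take the new ceiling, tolerance and guards to be

$$v_i+\beta_i(s_i-v_i),\qquad \varepsilon/2,\qquad G_{l,i}\setminus\operatorname{supp}\beta_i .$$

The new guards are covers because their members contain the sets $C_{l,i}$. The $i$th coordinate of the new ceiling is continuous, lies between $v_i-\varepsilon/2$ and $v_i$, equals $v_i$ on $G_{l,i}\setminus\operatorname{supp}\beta_i$, and equals $s_i$ on $G_{0,i}$. This gives (a) and (b). $\square$

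**Lemma 4.3:** *Let $\dim O<jr$ with $j\ge1$, let $\varphi:O\to\Omega$ be proper, let $\rho:\Omega\to(0,\infty)$ be continuous, and let $\theta>0$. Then there are a relatively closed $F\subset O$ with $\dim F<(j-1)r$, an open $\Omega'\subset\Omega$, and a proper mapping $\varphi':O\setminus F\to\Omega'$ such that:*

*(a) $\|\varphi'-\varphi\|<\rho\circ\varphi$;*

*(b) the fibres of $\varphi'$ have diameter less than $\theta$;*

*(c) the image of $\varphi'$ lies in countably many affine $r$-planes.*

**Proof:** We may assume that $2\rho\le\min\{1,\operatorname{dist}(\cdot,H\setminus\Omega)\}$. Since $\varphi$ is proper,

$$\{x\in O:\operatorname{dist}(\varphi(x),K)\le\rho(\varphi(x))\}\ \text{ is compact for every compact }K\subset\Omega.\tag{3}$$

Choose a countable locally finite open cover $\{U_\alpha\}$ of $O$ by sets of diameter less than $\theta$, and open balls $B_\alpha\subset H$ such that $\|h-\varphi(x)\|<\rho(\varphi(x))$ for $h\in B_\alpha$ and $x\in U_\alpha$. Pick points $a_\alpha,b_\alpha\in B_\alpha$ so that any collection of at most $2r+2$ of them is affinely independent.

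Write $O$ as a union of $jr$ sets of dimension at most $0$. By (D2), the first $r$ of them are covered by open sets $V_\alpha\subset U_\alpha$ such that no point lies in more than $r$ of the $V_\alpha$. Then $F=O\setminus\bigcup_\alpha V_\alpha$ is covered by the remaining $(j-1)r$ sets, so $\dim F<(j-1)r$.

On $O\setminus F$ take a partition of unity $\{s_\alpha\}$ with $s_\alpha=0$ off $V_\alpha$. Put $t=\min\{1,\operatorname{dist}(\cdot,F)\}$, $\sigma_\alpha=s_1+\dots+s_\alpha$, $\sigma_0=0$, and

$$s_\alpha^+=\min\{\sigma_\alpha,t\}-\min\{\sigma_{\alpha-1},t\},\qquad \varphi'=\sum_\alpha\big(s_\alpha^+b_\alpha+(s_\alpha-s_\alpha^+)a_\alpha\big).$$

At each point at most one index has both weights positive. Thus $\varphi'(x)$ is a convex combination of at most $r+1$ points, and the $b_\alpha$ have total weight $t(x)>0$. This gives (a) and (c).

Let $P$ be the union of the simplices $\operatorname{conv}\{a_\alpha:x\in V_\alpha\}$, $x\in O\setminus F$. By (3) they form a locally finite family in $\Omega$, so $\Omega'=\Omega\setminus P$ is open. By affine independence, $\varphi'$ avoids $P$.

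Suppose that $\varphi'(x_\nu)\to h\in\Omega'$. By (3), a subsequence of $x_\nu$ converges to some $x\in O$. If $x\in F$, then $t(x_\nu)\to0$ along this subsequence, and $h\in P$, which is impossible. Hence $\varphi'$ is proper.

Finally, two points with the same image have the same weights, by affine independence, so they lie in a common $U_\alpha$. The fibres are compact, and (b) follows. $\square$

## 5. On Separating Mappings with Few Criteria

The next lemma separates a closed set of codimension $r$ completely, and the remaining points up to distance $\theta$.

**Lemma 5.1:** *Let $\mathcal C$ be a chart with $k<M-r$ guards on $O$, where $\dim O<jr$ and $j\ge1$. Assume that every chart with $k+1$ guards on a set of dimension less than $(j-1)r$ has an admissible separating mapping. Let $\theta>0$.*

*Then there are a relatively closed $F\subset O$, a mapping $f_F$ on $F$, and a chart $\mathcal C'$ on $O\setminus F$ with $k$ guards and tolerance at most $\theta$, with the following property. If $f=f_F$ on $F$ and $f|_{O\setminus F}$ is admissible for $\mathcal C'$, then $f$ is admissible for $\mathcal C$, and*

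$$x\ne x',\ \ f(x')\le f(x)\ \Longrightarrow\ x,x'\notin F\ \text{ and }\ \operatorname{dist}(x,x')<\theta.\tag{4}$$

**Proof:** We may assume that $\mathcal C$ is as in Lemma 4.2.

*Step 1: two lower ceilings.* For $0\le l\le k$ choose open covers $\{G^1_{l,i}\}_i$ and $\{G^2_{l,i}\}_i$ of $\Omega$ with $\operatorname{cl}G^2_{l,i}\subset G^1_{l,i}$ and $\operatorname{cl}G^1_{l,i}\subset G_{l,i}$, closures being taken in $\Omega$. Put $v^0=v$ and

$$v^a_i=v_i^{a-1}-\frac{\varepsilon}{8}\min\Big\{1,\operatorname{dist}\Big(\cdot,\bigcup_{l=0}^kG^a_{l,i}\Big)\Big\},\qquad a=1,2.$$

At every point of $\Omega$, either $v_i^{a-1}$ is locally constant or $v_i^a<v_i^{a-1}$. Hence $\Omega$ is a union of open balls $B$, each of radius at most $\inf_B\varepsilon$, such that for all $h,p\in B$:

- (i) $v^1(h)\le v(p)$ and $v^2(p)\le v^1(h)$;
- (ii) if $h\in G^1_{l,i}$, then $p\in G_{l,i}$ and $v_i(h)=v_i(p)$; if $p\in G^2_{l,i}$, then $h\in G^1_{l,i}$;
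- (iii) $\|(e,v)(h)-(e,v)(p)\|\le\varepsilon(p)/2$ and $\varepsilon(h)\le2\varepsilon(p)$.

The function

$$\ell(p)=\min\{1,\sup_B\operatorname{dist}(p,H\setminus B)\}\tag{5}$$

is $1$-Lipschitz on $H$, positive exactly on $\Omega$, and at most $\varepsilon$ there. If $\|h-p\|<\ell(p)$, then $h\in\Omega$ and (i)–(iii) hold.

Let $c$ be as in (2) and let $L\ge1$ be a Lipschitz constant of $e$. Put $\delta=c\ell/8$ and $\rho=\delta/(2L)$. Take $F$, $\Omega'$ and $\varphi'$ from Lemma 4.3.

*Step 2: the two charts.* On $F$ consider the chart formed by $\varphi|_F$, the sheet $e-\delta\mathbf 1$, the ceiling $v^2$, the tolerance $\delta/8$, and the $k+1$ guards $\{G^2_{l,i}\}_i$, $0\le l\le k$. This is a chart because $\delta$ is $c/8$-Lipschitz and $v_i^2=v_i$ on $G^2_{l,i}$. Let $f_F$ be an admissible separating mapping for it.

Since $\varphi'$ is proper, $\Omega'$ is a union of open balls whose preimages have diameter less than $\theta$. Define $\ell'$ from these balls as in (5), and on $\Omega'$ put

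$$\varepsilon'=\min\{\theta,\delta/8,c\ell'/4\},\qquad v_i'=v_i^1-\varepsilon'\min\{1,\operatorname{dist}(\cdot,H\setminus G^1_{0,i})\}.$$

The chart $\mathcal C'$ consists of $\varphi'$, $e$, $v'$, $\varepsilon'$ and the guards $\{G^1_{l,i}\cap\Omega'\}_i$, $1\le l\le k$. By the disjointness in Lemma 4.2(b), $v_i'=v_i$ on $G^1_{l,i}\cap\Omega'$ for $l\ge1$. Now let $f=(w,g)$ be as in the statement.

*Step 3: admissibility.* On $F$, conditions (A1) and (A2) for $\mathcal C$ hold because $\delta\le\varepsilon/8$, $v-\frac14\varepsilon\mathbf 1\le v^2\le v$, and $v_i^2=v_i$ on $G_{l,i}^2$.

For $x\notin F$ put $h=\varphi'(x)$ and $p=\varphi(x)$. Then $g(x)\le v^1(h)\le v(p)$ by (i), and (A2) follows from (ii). By (iii),

$$\|f(x)-(e,v)(p)\|\le2\varepsilon'(h)+\varepsilon(h)/8+\varepsilon(p)/2\le\varepsilon(p).$$

For lower semicontinuity it suffices to consider $x_\nu\notin F$ with $x_\nu\to x\in F$. Put $p=\varphi(x)$. Passing to a subsequence, we have $\varphi'(x_\nu)\to h$ with $\|h-p\|\le\rho(p)$. Properness gives $h\notin\Omega'$, so $\varepsilon'(\varphi'(x_\nu))\to0$ and $f(x_\nu)\to(e(h),v^1(h))$. This limit is at least $f(x)$, because

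$$w(x)\le e(p)-\tfrac78\delta(p)\mathbf 1\le e(h),\qquad g(x)\le v^2(p)\le v^1(h).$$

*Step 4: proof of (4).* Distinct points of $F$ have incomparable values by the choice of $f_F$.

Let $x'\in F$ and $x\notin F$. Put $p=\varphi(x')$, $h=\varphi'(x)$ and $\Delta=\|h-p\|$, so that $\delta(h)\le\delta(p)+c\Delta/8$. If $w(x)\le w(x')$, then (2) gives

$$c\Delta\le\tfrac18\delta(h)-\tfrac78\delta(p)\le\tfrac1{64}c\Delta-\tfrac34\delta(p),$$

which is impossible. If $w(x')\le w(x)$, then

$$c\Delta\le\tfrac18\delta(h)+\tfrac98\delta(p)\le\tfrac1{64}c\Delta+\tfrac54\delta(p),$$

so $\Delta<\ell(p)$. The guard with $l=0$ supplies an $i$ with $p\in G^2_{0,i}$ and $g_i(x')=v_i(p)$. By (ii), $h\in G^1_{0,i}$ and $v_i(h)=v_i(p)$. Hence

$$g_i(x)\le v_i'(h)<v_i(h)=g_i(x').$$

Thus $f(x)$ and $f(x')$ are incomparable.

Finally, let $x,x'\notin F$ satisfy $f(x')\le f(x)$, and let $h,h'$ be their images under $\varphi'$. By (2), $c\|h-h'\|\le\varepsilon'(h)+\varepsilon'(h')$. So $\|h-h'\|<\max\{\ell'(h),\ell'(h')\}$, which gives $\operatorname{dist}(x,x')<\theta$. $\square$

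**Proposition 5.2:** *If $\dim O<jr$ and $k+j\le M-r$, then every chart with $k$ guards on $O$ has an admissible separating mapping.*

**Proof:** We use induction on $j$. For $j=0$ the set $O$ is empty.

For $j\ge1$, start from the given chart $\mathcal C_0$ on $O_0=O$ and apply Lemma 5.1 repeatedly, with $\theta=1/s$ at step $s$. We obtain sets $F_s\subset O_{s-1}$, mappings $f_{F_s}$, and charts $\mathcal C_s$ on $O_s=O_{s-1}\setminus F_s$.

Let $f^s$ equal $f_{F_t}$ on $F_t$ for $t\le s$, and equal the reference mapping of $\mathcal C_s$ on $O_s$. By the lemma, $f^s|_{O_t}$ is admissible for $\mathcal C_t$ whenever $t\le s$. In particular, $\|f^s-f^t\|\le1/t$ for $1\le t\le s$.

So $f^s$ converges uniformly to a mapping $f$ whose restriction to each $O_t$ is admissible for $\mathcal C_t$. If $x\ne x'$ and $f(x')\le f(x)$, then (4) shows inductively that $x,x'\in O_s$ and $\operatorname{dist}(x,x')<1/s$ for all $s$. This is impossible. $\square$

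We can now prove the main result.

**Theorem 5.3:** *If $\dim X<rq$ for positive integers $r$ and $q$, then there is a bounded l.s.c. separating mapping $f:X\to\mathbb R^{3r+q+2}$.*

*Consequently, if $\dim X=n<\infty$, the least $m$ for which some $f\in\mathcal E_m(X)$ makes every point of $X$ the unique minimizer of a problem (1) satisfies*

$$\sqrt{2n}<m\le\sqrt{12(n+1)}+6.$$

**Proof:** Put $M=r+q$. Apply Proposition 5.2 with $j=q$ to the chart on $X$ with no guards, $\Omega=H$, $\varphi\equiv0$, $v\equiv0$, $\varepsilon\equiv1$ and any sheet.

The upper estimate follows from Remark 1 with $r=\lceil\sqrt{(n+1)/3}\,\rceil$ and $q=\lceil\sqrt{3(n+1)}\,\rceil$. The lower one follows from Corollary 3.3. $\square$

**Remark 1:** For $r=16$ and $q=50$ we get $100$ l.s.c. criteria that make every point of the cube $[0,1]^{799}$ strictly efficient. With continuous criteria, $800$ are needed.

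**Remark 2:** By Corollary 3.3, no mapping in any $\mathcal E_m(X)$ is separating when $X$ is infinite-dimensional. An objective space such as $\ell_2$, which is allowed in [1], removes this obstacle. One takes the coordinates $\pm2^{-k}\operatorname{dist}(x,x_k)$ for a dense sequence $\{x_k\}$.

## 6. On the Characterization of Efficient Sets

Recall that an $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets.

**Theorem 6.1:** *For every $f\in\mathcal E_m(X)$, the set $\operatorname{Eff}(f)$ is a non-empty $F_{\sigma\delta}$ set. Conversely, if $\dim X=n<\infty$, then every non-empty $F_{\sigma\delta}$ set $E\subset X$ equals $\operatorname{Eff}(f)$ for some $f\in\mathcal E_m(X)$ with $m\le\sqrt{12(n+1)}+9$.*

**Proof:** Let $u_i$ be the $i$th unit vector and put $U_{i,k}=f(X)+\Lambda+u_i/k$. A point $x$ is efficient exactly when $f(x)\notin U_{i,k}$ for all $i$ and $k$. The set $U_{i,k}$ is closed and stable under addition of $\Lambda$. So $\{x:f(x)\notin U_{i,k}\}$ is the union of the sets $S(y)$ over rational $y\notin U_{i,k}$. This proves the first assertion.

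For the converse, let $a$ be the bounded l.s.c. separating mapping from Theorem 5.3. We add at most three criteria.

Suppose first that $E=\{x_0,x_1,\dots\}$ is finite or countable. Put $f(x_k)=(a(x_k),-1/k)$ for $k\ge1$, and $f(x)=(a(x),0)$ for $x\notin E$. Put $f(x_0)=(-R\mathbf 1,0)$, where $R>\sup\|a\|$. Then $f$ is l.s.c., the point $x_0$ dominates all points outside $E$, and no point of $E$ is dominated.

Now let $E=\bigcap_j\bigcup_kF_{jk}$ be uncountable, with $F_{jk}$ closed. Fix a bijection $\nu:\mathbb N^2\to\mathbb N$. Let $T_j$ be the compact set of sums $\sum_s z_s3^{-s}$ with $z_s\in\{0,1\}$ and $z_{\nu(j,k)}=1$ for all $k$. The functions

$$g(x)=\sum_{(j,k):\,x\notin F_{jk}}3^{-\nu(j,k)},\qquad \omega(z)=-\sum_{j:\,z\in T_j}2^{-j}$$

are l.s.c. on $X$ and $[0,1]$, respectively. Moreover, $x\in E$ exactly when $\omega(g(x))=0$.

The uncountable Borel set $E$ contains a Cantor set $C$, and there is a continuous surjection $\pi:C\to X\times[0,1]$ (see [13]). Put $b=0$ on $C$ and $b=1/\operatorname{dist}(\cdot,C)$ elsewhere. Define

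$$\Phi(x,z)=\big(a(x),\ b(x)+z,\ g(x)-z,\ \omega(z)\big),$$

$$f=\Phi\circ\pi\ \text{ on }C,\qquad f(x)=\big(a(x),\ b(x)+g(x),\ 0,\ 0\big)\ \text{ for }x\notin C.$$

Each set $\{b\le R\}$, $R>0$, is the disjoint union of the compact sets $C$ and $\{\operatorname{dist}(\cdot,C)\ge1/R\}$, and $b$ is continuous on it. It follows that $\Phi$ and $f$ have closed sublevel sets. As $f$ is bounded below, $f\in\mathcal E_m(X)$.

Every value of $f$ agrees with some $\Phi(x,z)$ except possibly in the last coordinate. Two such values are comparable only if they have the same $x$, since $a$ is separating, and then only if they have the same $z$. For given $(x,z)$ the least last coordinate is $\omega(z)$, and it is attained on $C$.

Hence all points of $C$ are efficient, and a point $x\notin C$ is efficient exactly when $\omega(g(x))=0$. Thus $\operatorname{Eff}(f)=E$. $\square$

The order $\sqrt n$ cannot be lowered, even for an explicit $G_\delta$ set.

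**Theorem 6.2:** *Let $E_n$ be the set of points of $[0,1]^n$ with at most $k=\lfloor n/2\rfloor$ rational coordinates. If $f\in\mathcal E_m([0,1]^n)$ and $\operatorname{Eff}(f)=E_n$, then $m(m-1)\ge n$. If $f$ is also continuous, then $m\ge n/2+1$.*

**Proof:** The set $E_n$ lies in the $k$-dimensional Nöbeling space [10], so $\dim E_n\le k$. Its complement $N$ is an $F_\sigma$ set of dimension $n-k-1\le k$.

If $m(m-1)<n$, then $d_0=n-m(m-1)/2>k$. Theorem 3.2 then yields a subset of $E_n$ of dimension greater than $k$, a contradiction.

Let $f$ be continuous. Since $E_n$ is dense, no value of $f$ is smaller than another in every coordinate. Hence projection along $\mathbf 1$ is injective on the image of $f$. By Hurewicz's theorem [10], a continuous mapping $[0,1]^n\to\mathbb R^{m-1}$ has a fibre of dimension at least $n-m+1$, so $f$ has such a fibre. It lies in $E_n$ or in $N$, and therefore $n-m+1\le k$. $\square$
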